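# The effective depth of an order book with stochastic liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The depth of an order book fluctuates, and a buyer can time her purchases accordingly. We ask which constant depth is equivalent to a stochastic one over a long horizon $T$. Consider buy-only strategies in a block-shaped book with constant resilience $\rho$ and a stationary ergodic depth $q$ whose reciprocal is integrable. The answer is the value of a single stopping problem,
$$q^*=4\sup_\tau \mathbb E\big[q_\tau e^{-\rho\tau}(1-e^{-\rho\tau})\big].$$
On every horizon, the minimal expected cost is at least that of a constant book of depth $q^*$. If $q^*<\infty$, the two costs are asymptotically equal. The cost functional need not be convex. If the depth is a diffusion with integrable local maxima, every asymptotically optimal strategy follows one barrier in time average. When illiquidity is a Cox-Ingersoll-Ross process with Feller ratio $1+\alpha>1$, the effective depth is finite exactly for $\alpha\ge1$. For $\alpha<1$ the cost decays like $T^{-1/\alpha}$, with an explicit constant that does not involve the resilience. Block trades that each buy the fraction $1-\alpha$ of the outstanding order are then asymptotically optimal.

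## 1 Introduction

A large order is usually worked over a period in which the order book refills many times and its depth passes through many highs and lows. The cost of such an order is commonly estimated from a model with constant depth. Which constant should be used? An investor with a fixed schedule faces the harmonic mean of the depth. An investor who watches the book does better. She is limited, however, by the fact that a deep book can be consumed only once before resilience has to restore it.

We answer this question in the model of Fruth, Schöneborn, and Urusov (2019), assuming constant resilience and stationary ergodic depth. The equivalent constant, which we call the *effective depth*, is the value of an optimal stopping problem. Unless the depth is constant, it exceeds the arithmetic mean whenever that mean is finite. It is not determined by the stationary distribution. For diffusions with integrable local maxima, the same stopping problem yields a barrier that all asymptotically optimal strategies follow in time average.

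The effective depth can be infinite even though the depth has finite mean. This happens when illiquidity follows a Cox-Ingersoll-Ross (CIR) process with Feller ratio strictly between one and two. The usual $1/T$ law for execution costs then fails, and we find the exact law that replaces it. It is attained by waiting for rare bursts of liquidity and buying large blocks, although the model has no fixed costs.

Earlier work on stochastic liquidity falls into two groups. In the first, price impact is instantaneous, as in Almgren (2012). For fast mean-reverting impact, Fouque, Jaimungal, and Saporito (2022) and Evangelista and Thamsten (2023) obtain approximations whose leading term is an average under the stationary law. Kallsen and Muhle-Karbe (2014) derive instantaneous impact as the high-resilience limit of an order book. We recover an average when resilience tends to infinity, but fast fluctuations at fixed resilience have a quite different effect (Proposition 4.2).

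The second group has finite resilience, following Obizhaeva and Wang (2013). Deterministic depth is treated by Fruth, Schöneborn, and Urusov (2014) and solved explicitly by Bank and Fruth (2014). Ackermann, Kruse, and Urusov (2021a, 2021b) allow stochastic depth and trading in both directions, and solve the resulting linear-quadratic problem under a convexity condition. Their first paper studies the limit of the value as the horizon grows. In our setting that limit is zero, and the question is how fast it is approached. Cheng, Fu, and Xia (2024) analyse long horizons with constant depth, discounting and external order flow. Becherer, Bilarev, and Frentrup (2018) solve an infinite-horizon problem in which the noise enters the impact process. Chevalier, Hafsi, Ly Vath, and Pulido (2025) characterise a finite-horizon problem with regime-switching books through viscosity solutions. We know of no earlier identification of the long-horizon cost of buy-only execution with stochastic depth.

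Several of our tools are borrowed. The change of variables in Lemma 5.2 is that of Bank and Fruth (2014). Decomposing a monotone control into stopping problems is classical; see Karatzas and Shreve (1984), Baldursson and Karatzas (1997) and Bank and El Karoui (2004). Lemma 5.4 is an instance of the principle that more patient agents stop later (Quah and Strulovici, 2013).

Section 2 relates our results to Fruth, Schöneborn, and Urusov (2019). Sections 3 and 4 introduce the model and the effective depth, and Section 5 states the general theorems. Sections 6 and 7 treat the CIR model with finite and infinite effective depth. Section 8 concludes. The longer proofs are in Appendices A to D.

## 2 Connection to earlier work

We abbreviate Fruth, Schöneborn, and Urusov (2019) to FSU and use the numbering of its December 2017 version.

**Model.** We use their one-sided book in continuous time. We require stationarity and constant resilience, but we do not require the Markov property.

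**Topic 1: Size of the cost.** Lemma 3.1 of FSU bounds the cost from above by the cost in a book with the expected illiquidity. Theorem 5.1 below gives a lower bound of the same form and shows that it is asymptotically exact when the effective depth is finite.

**Topic 2: Structure of strategies.** FSU prove that there is one wait region and one buy region (WR-BR structure) under their Assumption 5.1, which makes the cost convex. They show by example that this structure can fail otherwise. Theorem 5.5 recovers a single barrier without convexity, in a time-averaged sense.

**Topic 3: The CIR model.** In the notation of Section 6, their Proposition 6.3 covers $\alpha>3$ and $\bar\mu\le2\rho$. We obtain the long-horizon cost for all $\alpha>0$ and all $\bar\mu,\rho>0$.

## 3 Model description

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in\mathbb R},\mathbb P)$ satisfy the usual conditions. We write $K$ for the illiquidity and $q:=1/K$ for the depth.

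**Standing Assumption.**

(i) There is a measurable, measure-preserving and ergodic flow $(\theta_t)_{t\in\mathbb R}$ on $\Omega$ with $\mathcal F_{s+t}=\theta_s^{-1}\mathcal F_t$.

(ii) The process $K_t=K_0\circ\theta_t$ is adapted and strictly positive, $K$ and $q$ are càdlàg, and $\mathbb E[K_0]<\infty$.

(iii) The resilience $\rho>0$ is constant.

For $x>0$, let $\mathcal A_T(x)$ be the set of adapted, increasing, càglàd processes $\Theta$ with $\Theta_0=0$ and $\Theta_{T+}=x$. A strategy moves the ask price by
$$D_t=\int_{[0,t)}K_se^{-\rho(t-s)}\,d\Theta_s$$
and incurs the cost
$$\mathcal C(\Theta)=\int_{[0,T]}\Big(D_t+\frac{K_t}2\Delta\Theta_t\Big)d\Theta_t=\frac12\iint_{[0,T]^2}K_{s\wedge t}\,e^{-\rho|t-s|}\,d\Theta_s\,d\Theta_t. \tag{1}$$
The value function is
$$U_T(x):=\inf_{\Theta\in\mathcal A_T(x)}\mathbb E[\mathcal C(\Theta)].$$
It is quadratic in $x$ and nonincreasing in $T$. For Markovian $K$ we also write $U_T(\delta,x,\kappa)$ for the value when $K_0=\kappa$ and $\delta e^{-\rho t}$ is added to $D_t$, where $\delta\ge0$. This is $U^{cts}(0,\delta,x,\kappa)$ in FSU.

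For constant depth $q$, Obizhaeva and Wang (2013) show that $U_T(x)=x^2/(q(2+\rho T))$. In general, the best deterministic schedule therefore costs $\mathbb E[K_0]x^2/(2+\rho T)$.

## 4 Definition of effective depth

Put
$$w(t):=4e^{-\rho t}(1-e^{-\rho t})^+,\qquad h:=\frac{\log2}{\rho}.$$
The function $w$ vanishes on $(-\infty,0]$ and is strictly log-concave on $(0,\infty)$. It satisfies $\max w=w(h)=1$ and $\int_0^\infty w=2/\rho$. All rewards below are set to zero at time $\infty$.

**Definition 4.1 (Effective depth).** The effective depth is
$$q^*:=\sup_\tau\mathbb E[q_\tau w(\tau)]\in(0,\infty],$$
where $\tau$ runs through all stopping times with values in $[0,\infty]$.

To interpret this, suppose that the investor values each share at $\nu$ above the unaffected price. Follow a thin slice of the book that lies at the price level $\nu$ at time $0$. By time $t$, resilience has moved it to the level $\nu e^{-\rho t}$, and the number of shares in it is proportional to $q_te^{-\rho t}$. Buying it at time $\tau$ thus earns a multiple of $q_\tau w(\tau)$.

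By stationarity, every real $s$ and every stopping time $\sigma$ satisfy
$$\mathbb E[q_\sigma w(\sigma-s)]\le q^*. \tag{2}$$
We say that the depth has *integrable local maxima* if $\mathbb E[\sup_{0\le t\le1}q_t]<\infty$. In that case $\mathbb E[\sup_{t\ge0}q_tw(t)]<\infty$ and $q_tw(t)\to0$ a.s.

**Proposition 4.2 (The effective depth is not an average).**

(a) We have $q^*\ge\mathbb E[q_0]$. If $\mathbb E[q_0]<\infty$, equality holds only for constant depth.

(b) As $\rho\to0$, we have $q^*\to\operatorname{ess\,sup}q_0$.

(c) If the depth has integrable local maxima, then $q^*\to\mathbb E[q_0]$ as $\rho\to\infty$.

*Proof.* (a) The choice $\tau=h$ gives the inequality. If it is optimal, then $w(h+t)\,\mathbb E[q_{h+t}\mid\mathcal F_h]\le q_h$ for all $t>0$. Apply this $n$ times with step $t/n$, using stationarity. Since $w'(h)=0$, we have $w(h+t/n)^n\to1$, so $q$ is a positive supermartingale. It therefore converges a.s., and a convergent stationary ergodic process is constant.

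(b) Clearly $q^*\le\operatorname{ess\,sup}q_0$. For $m<\operatorname{ess\,sup}q_0$, the time $H=\inf\{t\ge0:q_t>m\}$ is finite by ergodicity. Stopping at $h+H\circ\theta_h$ gives $q^*\ge m\,\mathbb E[2e^{-\rho H}-e^{-2\rho H}]$, which tends to $m$.

(c) For $\rho\ge1$ and $\epsilon>0$,
$$q_\tau w(\tau)\le\sup_{0\le t\le\epsilon}q_t+4e^{-(\rho-1)\epsilon}\sup_{t\ge0}e^{-t}q_t.$$
Take expectations, then let $\rho\to\infty$ and $\epsilon\to0$. ∎

Speeding up $K$ changes $q^*$ in the same way as lowering $\rho$. By (b), a rapidly fluctuating book behaves like its deepest state.

## 5 The effective depth theorem

**Theorem 5.1 (Effective depth theorem).** Under the Standing Assumption, with the convention $1/\infty=0$,
$$U_T(x)\ge\frac{x^2}{q^*(2+\rho T)}\quad\text{for all }T>0,\qquad\text{and}\qquad\lim_{T\to\infty}T\,U_T(x)=\frac{x^2}{\rho\,q^*}.$$

Over long horizons, watching the book thus reduces the cost of the best fixed schedule by the factor $q^*\,\mathbb E[K_0]$. Subsections 5.1 and 5.2 describe the steps of the proof, which is given in Appendix A.

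### 5.1 A lower bound for every horizon

We replace the constraint $\Theta_{T+}=x$ by a price $\nu$ per share and cut the book into slices.

**Lemma 5.2 (Slicing).** Let $\Theta\in\mathcal A_T(x)$ and $\nu>0$. Define the stopping times
$$\sigma_s:=\inf\{t\in[0,T]:D_{t+}>\nu e^{-\rho(t-s)}\},\qquad s\in\mathbb R,$$
with $\inf\emptyset=\infty$. Then
$$\nu x-\mathcal C(\Theta)\le\frac{\rho\nu^2}4\int_{-\infty}^Tq_{\sigma_s}w(\sigma_s-s)\,ds.$$

No slice is worth more than it would be in a constant book of depth $q^*$. This holds even near the two ends of the trading period.

**Lemma 5.3 (Value of a slice).** For $s<T$, let $t_s$ be the point of $[-s,T-s]$ nearest to $h$. Every stopping time $\sigma$ with values in $[0,T]\cup\{\infty\}$ satisfies
$$\mathbb E[q_\sigma w(\sigma-s)]\le q^*w(t_s).$$

### 5.2 Strategies that attain the bound

Suppose that the depth has integrable local maxima. For $t\ge s$ put $Z^s_t:=q_tw(t-s)$, and let $S^s$ be the right-continuous Snell envelope of $Z^s$. For $\beta\in(0,1]$ define
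$$\tau_s:=\inf\{t\ge s:Z^s_t\ge\beta S^s_t\}=s+\tau\circ\theta_s,\qquad\tau:=\tau_0. \tag{3}$$
We use two standard facts (El Karoui, 1981; Karatzas and Shreve, 1998, Appendix D). If $\beta<1$, then $\mathbb E[Z^0_\tau]\ge\beta q^*$. If $q$ is continuous and $\beta=1$, then $\tau$ is the smallest optimal stopping time. In both cases right-continuity gives $Z^s_{\tau_s}\ge\beta S^s_{\tau_s}$, and it gives $\tau_s>s$ because $Z^s_s=0<S^s_s$.

A buyer has to take cheaper slices first. The stopping times (3) respect this order, and this fact replaces convexity in our argument.

**Lemma 5.4 (Slices are bought in order).** If $s<s'$, then $\tau_s\le\tau_{s'}$ a.s.

Buying slice $s$ at time $\tau_s$ therefore earns at least the value assigned to it. By the ergodic theorem the total volume is nearly deterministic, so the constraint can be restored at negligible cost.

### 5.3 Wait and buy region structure

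For $q^*<\infty$, the relevant price per share is
$$\nu_T:=\frac{2x}{q^*(2+\rho T)}.$$

**Theorem 5.5 (One barrier in the long run).** Suppose that the depth is continuous and has integrable local maxima. Take $\beta=1$ in (3).

(a) The time $\tau$ is the only optimal stopping time in Definition 4.1.

(b) Define the stationary process
$$D^*_t:=\rho\int_{-\infty}^te^{-\rho(t-s)}1_{\{\tau_s<t\}}\,ds.$$
Let $\Theta^T\in\mathcal A_T(x)$ satisfy $\mathbb E[\mathcal C(\Theta^T)]/U_T(x)\to1$, and let $D^T$ be its deviation. Then, for every $\epsilon>0$,
$$\frac1T\int_0^T\mathbb P\big(|D^T_t/\nu_T-D^*_t|>\epsilon\big)\,dt\to0.$$

(c) Suppose further that $K$ is a time-homogeneous diffusion and that $(\mathcal F_t)$ is its augmented natural filtration. Put
$$v(\kappa,d):=\sup_\sigma\mathbb E_\kappa\big[q_\sigma e^{-\rho\sigma}(1-de^{-\rho\sigma})\big],\qquad b(\kappa):=\sup\{d\in[0,1):\kappa v(\kappa,d)=1-d\},$$
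with $\sup\emptyset=0$. Then
$$D^*_t=\sup_{u<t}e^{-\rho(t-u)}b(K_u).$$

The proof is in Appendix B. The limiting rule in (c) is to wait while $D_t>\nu_Tb(K_t)$, and otherwise to buy up to that level. In the coordinates of FSU, this is a WR-BR rule with the barrier $x/\delta=q^*(2+\rho T)/(2b(\kappa))$ at time $0$. The theorem describes the behaviour of good strategies. It does not assert that the value function has WR-BR structure for any finite $T$.

## 6 CIR models with finite effective depth

Let $K$ be the stationary solution of
$$dK_t=\bar\mu(\bar K-K_t)\,dt+\bar\sigma\sqrt{K_t}\,dW_t,\qquad\bar\mu,\bar K,\bar\sigma>0,$$
with its augmented natural filtration. Put
$$\alpha:=\frac{2\bar\mu\bar K}{\bar\sigma^2}-1,\qquad r:=\frac{2\bar\mu}{\bar\sigma^2},\qquad\lambda:=\frac{\bar\mu\,r^\alpha}{\Gamma(\alpha)}.$$
We assume the strict Feller condition $\alpha>0$. The stationary law $\pi$ is the Gamma law with shape $\alpha+1$ and rate $r$. In particular, $\mathbb E[q_0]=r/\alpha$ is finite.

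**Theorem 6.1 (CIR case, $\alpha\ge1$).** If $\alpha\ge1$, then $q^*<\infty$, and for all $\delta\ge0$ and $x,\kappa>0$,
$$T\,U_T(\delta,x,\kappa)\to\frac{x^2}{\rho q^*}.$$

(a) If $\alpha>1$, then Theorem 5.5 applies, and $b$ is nonincreasing and not constant.

(b) If $\alpha=1$, then
$$q^*=\frac{4\rho}{\bar K(2\rho-\bar\mu)}\quad\text{for }\bar\mu\le\rho,\qquad q^*=\frac{4\bar\mu}{\bar K\rho}\quad\text{for }\bar\mu\ge\rho.$$

The proof is in Appendix C. FSU call a strategy *aggressive in the liquidity* if its barrier for $x/\delta$ increases with $\kappa$. On a short horizon they observe this numerically for strong mean reversion, and the opposite for weak mean reversion. By (a), the long-run barrier is aggressive whenever $\alpha>1$. This includes the parameters of their weakly mean-reverting example, for which $\alpha=2$.

## 7 CIR models with infinite effective depth

The convexity condition of FSU requires
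$$\eta=\frac{2\rho-\bar\mu}{K}+\frac{\bar\mu\bar K-\bar\sigma^2}{K^2}$$
to be positive. For $\alpha<1$ it fails whenever the book is very deep. The cost then changes its order of magnitude.

Call a strategy a *fractional block strategy* if it consists of finitely many block purchases at stopping times, each of which, except the last, buys the fraction $1-\alpha$ of the outstanding order.

**Theorem 7.1 (CIR case, $\alpha<1$).** If $0<\alpha<1$, then $q^*=\infty$. For all $\rho>0$, $\delta\ge0$ and $x,\kappa>0$,
$$U_T(\delta,x,\kappa)\sim\frac{x^2}2\Big(\alpha^{1+\alpha}(1-\alpha)^{1-\alpha}\,\lambda T\Big)^{-1/\alpha}\qquad\text{as }T\to\infty.$$
The same asymptotics hold for $U_T(x)$, and also when only fractional block strategies are allowed.

For $\alpha=1/2$, for example, the cost is of order $T^{-2}$, and the investor repeatedly buys half of what is left. For $\alpha=1$ the effective depth is still finite, by Theorem 6.1(b). It therefore jumps to infinity as $\alpha$ passes below one.

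The constant has a simple heuristic explanation. Suppose that $X$ outstanding shares cost $\gamma X^2/2$. The process $K$ dips to a small level $k$ at a rate close to $\lambda k^\alpha$. The best block at such a dip buys the fraction $\gamma/(k+\gamma)$ and lowers $\gamma$ by $\gamma^2/(k+\gamma)$. Now put $g:=\alpha^\alpha(1-\alpha)^{1-\alpha}$. The weighted inequality of arithmetic and geometric means gives
$$\frac1{k+\gamma}\le g\,\gamma^{\alpha-1}k^{-\alpha},\qquad\text{with equality at }k=\frac{\alpha\gamma}{1-\alpha}. \tag{4}$$
Hence extra time lowers $\gamma$ at the rate $g\lambda\gamma^{1+\alpha}$, and the best block has the fraction $1-\alpha$. A dip is too short for resilience to act, while the gaps between dips are long enough for the book to recover. This is why $\rho$ disappears. Appendix D contains the proof, including the fact that no other strategy does better to leading order.

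## 8 Concluding discussions

### Summary

For a buyer with a long horizon, a stationary ergodic order book with constant resilience and finite effective depth costs as much as a constant book of that depth. The effective depth is the value of one stopping problem, whether or not the cost functional is convex. In the CIR model with $\alpha>0$ it is finite exactly for $\alpha\ge1$. Below this threshold the $1/T$ law gives way to an explicit $T^{-1/\alpha}$ law, which is attained by block trading.

### Follow-up questions and open problems

- Do the exact buy regions, divided by $T$, converge to the half-line given by $b$? Theorem 5.5 controls only time averages.
- When $q^*<\infty$, how fast does $\rho q^*T-x^2/U_T(x)$ grow? This difference measures the price of the deadline.
- What is the cost in the CIR model at $\alpha=0$, where $K$ is still strictly positive?

## A Proof of the effective depth theorem

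**Proof of Lemma 5.2.** The process $Y_t:=e^{\rho t}D_t$ is increasing, with $dY_t=e^{\rho t}K_t\,d\Theta_t$. Hence
$$x=\int_{[0,T]}q_te^{-\rho t}\,dY_t,\qquad\mathcal C(\Theta)=\frac12\int_{[0,T]}q_te^{-2\rho t}\,d(Y_t^2).$$
Let $\varsigma=\varsigma(y):=\inf\{t\in[0,T]:Y_{t+}>y\}$. A change of variables gives
$$\nu x-\mathcal C(\Theta)=\int_0^{Y_{T+}}q_\varsigma e^{-\rho\varsigma}\big(\nu-ye^{-\rho\varsigma}\big)\,dy.$$
Substitute $y=\nu e^{\rho s}$, so that $\varsigma=\sigma_s$, and bound the integrand by its positive part. That positive part vanishes for $s\ge T$. ∎

**Proof of Lemma 5.3.** We claim that
$$w(t)\le w(t_s)\,w(t-t_s+h)\qquad\text{for }t\in[-s,T-s].$$
This is trivial if $t\le0$ or $t_s=h$. Otherwise $0<t\le t_s<h$ or $h<t_s\le t$. In both cases the concavity of $\log w$ gives
$$\log w(t)-\log w(t_s)\le\log w(t-t_s+h)-\log w(h).$$
This proves the claim. Now apply (2) with $s+t_s-h$ in place of $s$. ∎

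**Proof of Lemma 5.4.** By log-concavity,
$$u\mapsto\frac{w(u-s)}{w(u-s')}\quad\text{is strictly decreasing on }(s',\infty). \tag{5}$$
Work on $\{\tau_{s'}<\infty\}$, and let $\chi$ be the value of this ratio at $\tau_{s'}$. It is $\mathcal F_{\tau_{s'}}$-measurable, and $Z^s_u\le\chi Z^{s'}_u$ for all $u\ge\tau_{s'}$. Therefore
$$\beta S^s_{\tau_{s'}}\le\beta\chi S^{s'}_{\tau_{s'}}\le\chi Z^{s'}_{\tau_{s'}}=Z^s_{\tau_{s'}},$$
which implies $\tau_s\le\tau_{s'}$. ∎

**Proof of Theorem 5.1.** *Lower bound.* We may assume $q^*<\infty$. Splitting the range of $s$ at $-h$ and $T-h$ gives
$$\int_{-\infty}^Tw(t_s)\,ds=\int_h^\infty w+T+\int_0^hw=T+\frac2\rho.$$
Moreover, $t_s=h$ for $0\le s\le T-h$. Lemmas 5.2 and 5.3 with $\nu=\nu_T$ now yield
$$\mathbb E[\mathcal C(\Theta)]\ge\frac{x^2}{q^*(2+\rho T)}+\frac{\rho\nu_T^2}4\int_0^{(T-h)^+}\Big(q^*-\mathbb E[q_{\sigma_s}w(\sigma_s-s)]\Big)ds. \tag{6}$$
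The integrand is nonnegative by (2).

*Upper bound.* Replacing $K$ by $K+\gamma$ with $\gamma>0$ increases the cost. By monotone convergence, the effective depth of $K+\gamma$ increases to $q^*$ as $\gamma\downarrow0$. We may therefore assume that $q$ is bounded.

Fix $\beta,\epsilon\in(0,1)$ and take $\tau_s$ from (3). Put $a_j:=\mathbb E[q_\tau e^{-j\rho\tau}]$ for $j=1,2$. Since $4(a_1-a_2)\ge\beta q^*$, we have
$$a_1^2\ge4a_2(a_1-a_2)\ge\beta q^*a_2. \tag{7}$$
Let $T':=(1-\epsilon)T$ and $\nu:=x/(\rho a_1T')$. Define an adapted random measure on $[0,T']$ by
$$M(B):=\rho\nu\int_0^{T'}q_{\tau_s}e^{-\rho(\tau_s-s)}1_{\{\tau_s\in B\}}\,ds,\qquad B\subset[0,T'].$$

Its total mass tends to $x$ in $L^1$. Indeed, without the indicator this is the ergodic theorem for $q_\tau e^{-\rho\tau}$. The part removed by the indicator has expectation
$$\frac{x}{a_1T'}\int_0^{T'}\mathbb E[q_\tau e^{-\rho\tau};\,\tau>u]\,du\to0.$$

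By Lemma 5.4 and Fubini's theorem, almost surely $\tau_s\le\tau_{s'}$ for almost all pairs $s<s'$. The second formula in (1) therefore gives
$$\mathcal C(M)\le\rho^2\nu^2\iint_{0<s<s'<T'}e^{\rho(s+s')}q_{\tau_{s'}}e^{-2\rho\tau_{s'}}\,ds\,ds'\le\rho\nu^2\int_0^{T'}q_{\tau_{s'}}e^{-2\rho(\tau_{s'}-s')}\,ds'.$$
With (7) we obtain
$$\mathbb E[\mathcal C(M)]\le\rho\nu^2T'a_2\le\frac{x^2}{\rho\beta q^*T'}.$$
The deviation that $M$ leaves at time $T'$ is at most $\rho\nu\int_0^{T'}e^{-\rho(T'-s)}ds\le\nu$.

Now buy according to $M$, but stop if $x$ shares are reached. Stopping only lowers the cost and the deviation. Buy the remainder $R$ at constant speed on $(T',T]$. This adds at most
$$\frac{\nu x}{\rho\epsilon T}+\frac{R^2}{\rho\epsilon T}\cdot\frac1{\epsilon T}\int_{T'}^TK_t\,dt.$$
Here $R\le x$, $R\to0$ in probability, and the time averages of $K$ are uniformly integrable. The additional expected cost is thus $o(1/T)$. Consequently
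$$\limsup_{T\to\infty}T\,U_T(x)\le\frac{x^2}{\rho\beta(1-\epsilon)q^*}.$$
Let $\beta\to1$ and $\epsilon\to0$. ∎

## B Proof of Theorem 5.5

**(a)** Let $\sigma$ be optimal, so that $\tau\le\sigma$. Fix $s>0$. On $B:=\{\tau_s<\sigma\}$ put $\chi:=w(\tau_s)/w(\tau_s-s)$. The optimality of $\sigma$ and the identity $Z^0_{\tau_s}=\chi S^s_{\tau_s}$ on $B$ give
$$\mathbb E[Z^0_\sigma;B]\ge\mathbb E[Z^0_{\tau_s};B]\ge\mathbb E[\chi Z^s_\sigma;B].$$
By (5), $Z^0_\sigma<\chi Z^s_\sigma$ on $B\cap\{\sigma<\infty\}$, so this event is null. The left-hand side then vanishes. Since $Z^0_{\tau_s}>0$ on $B$, the event $B$ is null as well.

Thus $\tau\le\sigma\le\tau_s$. As $\tau_s$ has the law of $s+\tau$, we get $\mathbb E[e^{-\sigma}]\ge e^{-s}\mathbb E[e^{-\tau}]$. Letting $s\downarrow0$ shows that $\sigma=\tau$.

**(b)** We first show that for each $\epsilon>0$ there is a constant $c_\epsilon$ such that all stopping times $\sigma\ge0$ satisfy
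$$\mathbb E|e^{-\rho\sigma}-e^{-\rho\tau}|\le\epsilon+c_\epsilon\big(q^*-\mathbb E[Z^0_\sigma]\big). \tag{8}$$
If not, there are $\sigma_n$ with $\mathbb E[Z^0_{\sigma_n}]\to q^*$ and $\mathbb E|e^{-\rho\sigma_n}-e^{-\rho\tau}|>\epsilon$.

We use the theorem of Baxter and Chacon (1977). Randomised stopping times are compact in the topology generated by the maps $\sigma\mapsto\mathbb E[X_\sigma]$, where $X$ is any measurable process with continuous paths on $[0,\infty]$ and $\mathbb E\sup|X|<\infty$. A cluster point of $(\sigma_n)$ is a mixture of stopping times and has the value $q^*$. By (a), it equals $\tau$. The choice $X_t=|e^{-\rho t}-e^{-\rho\tau}|$ now gives a contradiction, and (8) follows.

Let $\sigma_s$ be the times of Lemma 5.2 for $\Theta^T$ and $\nu_T$. By Theorem 5.1 and asymptotic optimality, the integral in (6) is $o(T)$. Applying (8) after a shift by $s$, we obtain
$$I_T:=\int_0^{T-h}\mathbb E\big|e^{-\rho(\sigma_s-s)^+}-e^{-\rho(\tau_s-s)}\big|\,ds=o(T).$$
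For $t\in[0,T]$, we have $\sigma_s<t$ exactly when $D^T_t>\nu_Te^{-\rho(t-s)}$. Hence
$$(D^T_t/\nu_T)\wedge1=\rho\int_{-\infty}^te^{-\rho(t-s)}1_{\{\sigma_s<t\}}\,ds.$$
Subtract the definition of $D^*_t$ and use Fubini's theorem. The slices $s<0$ contribute at most $1/\rho$, and the slices $s>T-h$ at most $h$. Thus
$$\mathbb E\int_0^T\big|(D^T_t/\nu_T)\wedge1-D^*_t\big|\,dt\le\frac1\rho+h+I_T=o(T).$$
Finally, $\mathbb P(D^*_0=1)\le\inf_{u>0}\mathbb P(\tau\le u)=0$. Since $D^*$ is stationary, the truncation at $1$ does not affect the asserted convergence in probability.

**(c)** The Markov representation of the Snell envelope gives $S^s_u=4d\,v(K_u,d)$ with $d=e^{-\rho(u-s)}$. Also $Z^s_u=4d(1-d)/K_u$. The function
$$d\mapsto\frac{\kappa v(\kappa,d)}{1-d}=\sup_\sigma\mathbb E_\kappa\Big[\kappa q_\sigma e^{-\rho\sigma}\,\frac{1-de^{-\rho\sigma}}{1-d}\Big]$$
is nondecreasing and left-continuous on $[0,1)$. It is at least $1$ and tends to infinity as $d\uparrow1$. Hence $b(\kappa)<1$, and for $d\in(0,1)$ the function equals $1$ exactly when $d\le b(\kappa)$.

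It follows that $\tau_s<t$ exactly when $e^{-\rho(u-s)}\le b(K_u)$ for some $u<t$. Inserting this into the definition of $D^*_t$ gives the formula. ∎

## C Proofs for the CIR model with finite effective depth

Let $\mathcal L$ be the generator of $K$, and write $\pi(f):=\int f\,d\pi$. For $N(k):=k^{-\alpha}$, direct calculation gives
$$\mathcal LN=\alpha\bar\mu N,\qquad\alpha\bar\mu\,\pi(N)=\lambda. \tag{9}$$
Put
$$H_k:=\inf\{t\ge0:K_t\le k\},\qquad u_T(\kappa):=2U_T(0,1,\kappa),\qquad u_T:=2U_T(1).$$
The next lemma holds for all $\alpha>0$.

**Lemma C.1 (The initial state is forgotten).**

(i) The function $u_T(\cdot)$ is nondecreasing, $u_T=\pi(u_T(\cdot))$, and
$$|\mathbb E_\kappa[u_T(K_\ell)]-u_T|\le2(\kappa+\bar K)e^{-\bar\mu\ell}.$$

(ii) For fixed $k>0$, the quantity $\mathbb E[K_\ell;\,H_k>\ell]$ decays exponentially in $\ell$.

(iii) For fixed $\delta,x,\kappa$, there are $c_1>0$ and $e_T=O(e^{-c_1\sqrt T})$ with
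$$x^2u_{T+\sqrt T}-e_T\le2U_T(\delta,x,\kappa)\le x^2u_{T-\sqrt T}+e_T.$$

*Proof.* (i) Given $\mathcal F_0$, a strategy is a functional of the future increments of $W$. Let $K\le K'$ be the solutions started at $\kappa\le\kappa'$ and driven by the same $W$. Then $e^{\bar\mu t}(K'_t-K_t)$ is a nonnegative martingale.

By (1), passing from $K$ to $K'$ raises the cost of any $\Theta\in\mathcal A_T(1)$ by an amount between $0$ and $\int(K'-K)\,d\Theta$. Optional stopping at the passage times of $\Theta$ bounds the expectation of this integral by $\kappa'-\kappa$. So $u_T(\cdot)$ is nondecreasing and $2$-Lipschitz.

As the bound is uniform in $\Theta$, nearly optimal strategies can be chosen piecewise constant in $\kappa$. This gives $u_T=\pi(u_T(\cdot))$, and it justifies restarting with such strategies at stopping times. The last claim follows by integrating
$$|\mathbb E_\kappa u_T(K_\ell)-\mathbb E_{\kappa'}u_T(K_\ell)|\le2e^{-\bar\mu\ell}|\kappa-\kappa'|$$
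against $\pi(d\kappa')$.

(ii) For $y\ge k$ put $V(y):=y+B(k^{-\alpha}-y^{-\alpha})$, where $B:=\bar K(2\bar K)^\alpha/\alpha$. Then $y\le V(y)\le\mathrm{const}\cdot y$, and
$$\mathcal LV(y)=\bar\mu\big(\bar K-y-\alpha By^{-\alpha}\big)\le-\bar\mu y/2.$$
Thus $e^{c_2t}V(K_t)$ is a supermartingale up to $H_k$ for some $c_2>0$.

(iii) For the upper bound, wait until $\sqrt T$ and use (i). The initial deviation then adds at most $\delta xe^{-\rho\sqrt T}$ to the cost.

For the lower bound, consider the stationary problem with horizon $T+\sqrt T$. If $H_\kappa\le\sqrt T$, start a nearly optimal strategy with horizon $T$ at time $H_\kappa$. Otherwise buy everything at time $\sqrt T$. This gives
$$u_{T+\sqrt T}\le u_T(\kappa)+\mathbb E[K_{\sqrt T};\,H_\kappa>\sqrt T].$$
Conclude with (ii) and $U_T(\delta,x,\kappa)\ge U_T(0,x,\kappa)$. ∎

**Proof of Theorem 6.1.** Once $q^*<\infty$ is known, the limit follows from Theorem 5.1 and Lemma C.1(iii).

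(a) By (9), $e^{-\alpha\bar\mu t}q_t^\alpha$ is a positive supermartingale. Hence
$$\mathbb P\Big(\sup_{0\le t\le1}q_t>y\Big)\le e^{\alpha\bar\mu}\pi(N)\,y^{-\alpha}.$$
For $\alpha>1$ the depth therefore has integrable local maxima.

Itô's formula gives
$$dq_t=q_t\varphi(K_t)\,dt-\bar\sigma q_t^{3/2}\,dW_t,\qquad\varphi(k):=\bar\mu-\frac{\bar\sigma^2(\alpha-1)}{2k}.$$
Let $\tilde K$ start at $\kappa$ and solve
$$d\tilde K_t=(\bar\mu\bar K-\bar\sigma^2-\bar\mu\tilde K_t)\,dt+\bar\sigma\sqrt{\tilde K_t}\,dW_t$$
until the first time $\zeta$ at which it reaches $0$. Then, for $d\in[0,1)$,
$$\kappa v(\kappa,d)=\sup_\sigma\mathbb E\Big[1_{\{\sigma<\zeta\}}\exp\Big(\int_0^\sigma\varphi(\tilde K_t)\,dt\Big)e^{-\rho\sigma}(1-de^{-\rho\sigma})\Big]. \tag{10}$$
To see this, note that by Fatou's lemma both suprema may be restricted to bounded stopping times before which the process stays in a compact subset of $(0,\infty)$. For such times, (10) is Girsanov's theorem.

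By pathwise uniqueness, $\tilde K$ and $\zeta$ are nondecreasing in $\kappa$. Since $\varphi$ is increasing, (10) shows that $\kappa v(\kappa,d)$ is nondecreasing in $\kappa$. Thus $b$ is nonincreasing. If $b$ were constant, $\tau$ would be deterministic and $q^*\le\mathbb E[q_0]$, contrary to Proposition 4.2(a).

(b) For $\alpha=1$ and every bounded stopping time $\sigma\le H_k$, Dynkin's formula and (9) give
$$\mathbb E[q_\sigma w(\sigma)]=\mathbb E\int_0^\sigma f(t)\,q_t\,dt,$$
where
$$f(t):=w'(t)+\bar\mu w(t)=4e^{-\rho t}\big(\bar\mu-\rho+(2\rho-\bar\mu)e^{-\rho t}\big).$$
As $k\downarrow0$, we have $H_k\to\infty$. Fatou's lemma and stationarity therefore yield $q^*\le\mathbb E[q_0]\int_0^\infty f^+$.

The set $\{f>0\}$ is an interval $[0,t_0)$ with $t_0\le\infty$. The times $t_0\wedge H_k\wedge k^{-1}$ attain the bound in the limit $k\downarrow0$. Finally, $\mathbb E[q_0]=2/\bar K$, and $\int_0^\infty f^+$ equals $2\rho/(2\rho-\bar\mu)$ for $\bar\mu\le\rho$ and $2\bar\mu/\rho$ for $\bar\mu\ge\rho$. ∎

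## D Proof of Theorem 7.1

Let $\tilde u_T\ge u_T$ be the analogue of $u_T$ for fractional block strategies. Lemma C.1(i) and the upper bound in Lemma C.1(iii) hold for this class with the same proofs. It therefore suffices to show that
$$\limsup_{T\to\infty}T^{1/\alpha}\tilde u_T\le(\alpha g\lambda)^{-1/\alpha}\le\liminf_{T\to\infty}T^{1/\alpha}u_T. \tag{11}$$
The claim $q^*=\infty$ then follows from the lower bound in Theorem 5.1.

### D.1 The upper bound

*Step 1: frequency of dips.* We claim that
$$P:=\mathbb P(H_k\le L)\ge(1-o(1))\,\lambda k^\alpha L\qquad\text{as }L\to\infty\text{ and }k^\alpha L\to0. \tag{12}$$
By (9) and Dynkin's formula,
$$k^{-\alpha}P+\pi(N)\ge\mathbb E\big[N(K_{H_k\wedge L})-N(K_0)\big]=\alpha\bar\mu\,\mathbb E\int_0^{H_k\wedge L}N(K_t)\,dt\ge L\big(\lambda-\alpha\bar\mu\,\omega(P)\big).$$
Here $\omega(p)$ is the supremum of $\mathbb E[N(K_0);B]$ over events $B$ of probability at most $p$, so $\omega(p)\to0$ as $p\to0$. Either $P\ge\lambda k^\alpha L$, or $\omega(P)\le\omega(\lambda k^\alpha L)=o(1)$. In both cases (12) follows.

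*Step 2: one block.* Suppose that $\tilde u_T\le\gamma$, where $\gamma$ is small. Put
$$k:=\frac{\alpha\gamma}{1-\alpha},\qquad L:=\gamma^{-\alpha/2},\qquad\ell:=\gamma^{-\alpha/4},\qquad\Delta:=L+\ell.$$
Consider an order of one share with horizon $T+\Delta$. If $H_k\le L$, buy $1-\alpha$ shares at time $H_k$. Do nothing else before time $\Delta$. Then execute the remainder $X\in\{\alpha,1\}$ by a nearly optimal fractional block strategy.

The deviation at time $\Delta$ is at most $e^{-\rho\ell}$, and $X$ is $\mathcal F_L$-measurable. Lemma C.1(i) gives
$$\tilde u_{T+\Delta}\le Pk(1-\alpha)^2+(1-P+P\alpha^2)\gamma+2e^{-\rho\ell}+4\bar Ke^{-\bar\mu\ell}.$$
The first two terms add up to $\gamma(1-(1-\alpha)P)$. The last two are smaller than any power of $\gamma$. Also $(1-\alpha)k^\alpha=g\gamma^\alpha$.

Fix $A<g\lambda$. By (12), for all sufficiently small $\gamma$ and uniformly in $T$, we have $\tilde u_{T+\Delta}\le\gamma(1-A\gamma^\alpha\Delta)$. Since $(1-z)^{-\alpha}\ge1+\alpha z$, this proves the implication
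$$\tilde u_T^{-\alpha}\ge\gamma^{-\alpha}\quad\Longrightarrow\quad\tilde u_{T+\Delta}^{-\alpha}\ge\gamma^{-\alpha}+\alpha A\Delta. \tag{13}$$

*Step 3: iteration.* Buying everything at $H_k\wedge T$, for any fixed $k$, shows that $\tilde u_T\to0$ by Lemma C.1(ii). We can therefore start (13) at some horizon $T_1$ with a sufficiently small $\gamma_1$.

Iterating produces horizons $T_j\to\infty$ with
$$\tilde u_{T_j}^{-\alpha}\ge\gamma_j^{-\alpha}:=\gamma_1^{-\alpha}+\alpha A(T_j-T_1),\qquad T_{j+1}-T_j=O(\sqrt{T_j}).$$
Since $\tilde u_T$ is nonincreasing in $T$, we get $\liminf_{T\to\infty}\tilde u_T^{-\alpha}/T\ge\alpha A$. Letting $A\uparrow g\lambda$ gives the first inequality in (11).

### D.2 The lower bound

*Step 1: a comparison function.* Let $n:=\rho/\bar\mu$ and
$$F(k):=\frac1{\Gamma(\alpha)}\int_0^\infty e^{-kz}z^{n-1}(z+r)^{\alpha-n}\,dz.$$
Then $F(k)\sim k^{-\alpha}$ as $k\downarrow0$. We have
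$$\mathcal Le^{-kz}=\frac{\bar\mu}r\big(kz(z+r)-(\alpha+1)z\big)e^{-kz},$$
and an integration by parts in $z$ gives $\mathcal LF=\rho F$. The Laplace transform of $\pi$ is $(1+z/r)^{-\alpha-1}$, which yields $\pi(F)=\lambda/\rho$.

The Laplace transform of the CIR transition law satisfies, for all $\kappa$,
$$\mathbb E_\kappa[e^{-zK_L}]\le\big(1+z(1-e^{-\bar\mu L})/r\big)^{-\alpha-1}\le(1-e^{-\bar\mu L})^{-\alpha-1}(1+z/r)^{-\alpha-1}.$$
Fix $\epsilon>0$ and put $G:=(1+\epsilon)F+\epsilon$. Then $\mathcal LG\le\rho G$, and we can fix $L$ such that
$$\mathbb E_\kappa[G(K_L)]\le(1+\epsilon)\pi(G)\qquad\text{for all }\kappa>0. \tag{14}$$
There is also $\gamma_*>0$ such that
$$\frac1{k+\gamma}\le g\gamma^{\alpha-1}G(k)\qquad\text{for all }k>0\text{ and }0<\gamma\le\gamma_*. \tag{15}$$
Indeed, choose $k_0$ with $G(k)\ge k^{-\alpha}$ on $(0,k_0]$. On that interval (15) follows from (4). For $k>k_0$ it holds as soon as $1/k_0\le\epsilon g\gamma^{\alpha-1}$.

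*Step 2: verification.* Put
$$A:=(1+\epsilon)^3g\rho\,\pi(G),\qquad\gamma_t:=\big(\alpha A(T_0+T-t)\big)^{-1/\alpha},$$
so that $\gamma_t'=A\gamma_t^{1+\alpha}$. Choose $T_0$, independently of $T$, so large that on $[0,T]$
$$\gamma_t\le\gamma_*,\qquad2\gamma_t'\le\epsilon\rho\gamma_t,\qquad\gamma_t^{1+\alpha}\le(1+\epsilon)\gamma_{(t-L)^+}^{1+\alpha}.$$
For an arbitrary $\Theta\in\mathcal A_T(1)$, define
$$X_t:=1-\Theta_t,\qquad p_t:=(\gamma_tX_t-D_t)^+,\qquad\Psi_t:=g\gamma_t^{\alpha-1}G(K_t),$$
$$\Phi_t:=\tfrac12\gamma_tX_t^2-\tfrac12\Psi_tp_t^2.$$

A purchase moves $(X,D)$ in the direction $(-1,K)$. By (15), the derivative of $\Phi$ in this direction is
$$-\gamma X+\Psi p\,(K+\gamma)\ge-\gamma X+p\ge-D.$$
Thus purchases never decrease the sum of $\Phi$ and the accumulated cost. For a block trade, integrate this inequality over the block.

Since $\gamma_t^{\alpha-1}$ is decreasing, the drift of $\Psi$ is at most $\rho\Psi$. The drift of $\Phi$, apart from purchases, is therefore at least
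$$\tfrac12\gamma'X^2-\Psi\big(\tfrac\rho2p^2+\rho pD+p\gamma'X\big).$$
Where $p>0$, we have $p+D=\gamma X$. Hence $p^2+2pD\le\gamma^2X^2$ and $p\gamma'X\le\frac{\epsilon\rho}2\gamma^2X^2$. With $m_t:=\gamma_t^{1+\alpha}X_t^2$, the drift is thus at least
$$\tfrac12m_t\big(A-(1+\epsilon)g\rho\,G(K_t)\big).$$

Apply Itô's formula up to the exit time of $K$ from $(1/j,j)$ and let $j\to\infty$. The passage to the limit is justified because $\Phi\le\gamma_*/2$, $\Phi_{T+}=0$ and $\pi(G)<\infty$. We obtain
$$2\,\mathbb E[\mathcal C(\Theta)]\ge2\,\mathbb E[\Phi_0]+\mathbb E\int_0^Tm_t\big(A-(1+\epsilon)g\rho\,G(K_t)\big)\,dt. \tag{16}$$

*Step 3: averaging.* Because the investor only buys, $X$ is nonincreasing, and so $m_t\le(1+\epsilon)m_{(t-L)^+}$. Use (14) for $t\ge L$, and stationarity for $t<L$. In both cases
$$(1+\epsilon)g\rho\,\mathbb E[m_tG(K_t)]\le A\,\mathbb E[m_{(t-L)^+}].$$
The last term in (16) is therefore at least $-AL\gamma_0^{1+\alpha}$. Moreover, $2\,\mathbb E[\Phi_0]=\gamma_0-g\pi(G)\gamma_0^{1+\alpha}$. Hence
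$$u_T\ge\gamma_0\big(1-(g\pi(G)+AL)\gamma_0^\alpha\big),\qquad\gamma_0=\big(\alpha A(T_0+T)\big)^{-1/\alpha}.$$
It follows that $\liminf_{T\to\infty}T^{1/\alpha}u_T\ge(\alpha A)^{-1/\alpha}$. As $\epsilon\to0$, we have $A\to g\lambda$. This gives the second inequality in (11). ∎
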